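\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newenvironment{pf}{\par\vspace{1ex}\noindent{\bf Proof.}\ }{\hfill$\blacksquare$\par\vspace{1ex}}
\allowdisplaybreaks

\title{\LARGE\bf Exact Pull-Based Consensus in Finite Time on Unknown Rooted Digraphs, with Any Dwell Time below the Inverse In-Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies single integrators on a fixed digraph with a spanning tree under pull-based feedback, in which each agent holds the Laplacian feedback measured at its own latest triggering time. We show that, given a common clock and exact measurements, the choice of triggering times alone yields exact consensus in finite time after finitely many events. For any $\theta<1$, the inter-event times of an agent of in-degree $d_i$ can be kept at least $\theta/d_i$. For $\theta>1$ this is impossible on some graphs. We first assume that upper bounds on three graph constants are known. The agents then stop exactly at the limit of the continuous protocol, after at most $12n+10$ events each, where $n$ is the bound on the number of agents. We then remove all global knowledge. Each agent uses only its in-degree and one scalar measurement, and the overshoot stays below any prescribed level, but the consensus value may differ from that of the continuous protocol. Self-triggered versions and two examples are also given.
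\end{abstract}

\section{Introduction}
The basic model of consensus among $m$ agents is
\begin{align}
\dot x(t)=-Lx(t),\label{cont}
\end{align}
where $L$ is the Laplacian of a weighted digraph. If the graph has a spanning tree, all states tend to the weighted average $\xi^\top x(0)$, where $\xi$ is the normalized left null vector of $L$ \cite{OM,RB}.

Event-triggered control replaces the feedback in (\ref{cont}) by a piecewise constant one; see \cite{DFJ} and the survey \cite{NGC}. We consider the {\em pull-based} system
\begin{align}
\dot x_i(t)=u_i(t)=q_i(t^i_k),\quad t\in[t^i_k,t^i_{k+1}),\label{sys}
\end{align}
where $q(t)=-Lx(t)$ and $0=t^i_1<t^i_2<\cdots$ are the triggering times of agent $i$. The combined measurement $q_i$ was introduced into event design by Fan et al.\ \cite{Fan}, whose relative threshold can produce Zeno behavior \cite{Sun}. Yi, Lu and Chen \cite{YLC} studied (\ref{sys}) on general digraphs. They proved that if there is a spanning tree, then triggering so as to keep $|q_i(t^i_k)-q_i(t)|\le e^{-\beta t}$ gives exponential consensus without Zeno behavior. They do not identify the limit, and $\xi^\top x$ is not conserved by (\ref{sys}).

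Uniform lower bounds on the inter-event times, or {\em dwell times}, are known for related schemes. Let $d_i=L_{ii}$. For broadcast feedback, Berneburg and Nowzari \cite{BN} obtain any dwell time below $1/d_i$ on strongly connected balanced digraphs. Sampling intervals below $1/d_i$ also suffice under spanning-tree conditions \cite{XW,LLJC}. All these results are asymptotic.

Convergence in finite time has been obtained by other means. With threshold triggers it tends to conflict with the exclusion of Zeno behavior \cite{YC,Bin}. In discrete time, an agent can {\em compute} the limit of a linear iteration from its own past values \cite{SH,Yuan}. We use this idea, but an agent in (\ref{sys}) cannot simply move to the computed value, because it does not choose its velocity. Other methods redesign the weights at each step \cite{HSJ} or exchange quantized auxiliary data \cite{RHJ}. Simultaneous steps of length $1/\lambda$, with $\lambda$ running through the nonzero eigenvalues of $L$, also terminate (see \cite{HJOV}), but in (\ref{sys}) they need a real and known spectrum.

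We keep the feedback (\ref{sys}) and the spanning-tree assumption of \cite{YLC}, and change only the triggering times. Measurements and computations are exact, and all agents know the time elapsed since $t=0$. There are three contributions. (i) If upper bounds on three graph constants are known, the agents stop exactly at $\xi^\top x(0)$ at a prescribed, sufficiently large time (Theorems \ref{t1} and \ref{t2}). (ii) Without any global parameter or agent labels, they still reach exact consensus after finitely many events, with arbitrarily small overshoot, though possibly at another value (Theorem \ref{t3}). (iii) Both results hold with dwell time $\theta/d_i$ for any $\theta<1$, and the constant $1$ cannot be raised on this class of graphs (Theorem \ref{t4}). To our knowledge, no earlier triggering principle makes (\ref{sys}) terminate on general digraphs.

Section \ref{s2} collects notation and two known lemmas. Section \ref{s3} develops the event-triggered principles, and Section \ref{s4} gives their self-triggered form. Examples follow in Section \ref{s5} and conclusions in Section \ref{s6}.

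\section{Preliminaries}\label{s2}
\noindent{\bf Notation}: For $y\in\mathbb R^m$, let $\|y\|=\max_i|y_i|$ and $\Delta(y)=\max_iy_i-\min_iy_i$. The all-ones vector is $\mathbf 1$.

The digraph $\mathcal G$ has $m\ge2$ agents and weights $a_{ij}\ge0$, with $a_{ii}=0$. If $a_{ij}>0$, there is a link from $j$ to $i$, and $j$ is an in-neighbor of $i$. We have $(Ly)_i=\sum_ja_{ij}(y_i-y_j)$ and $d_i=\sum_ja_{ij}$. Put $\bar d=\max_id_i$, so that $\|Ly\|\le\bar d\Delta(y)$.

\begin{definition}
A {\em root} is an agent from which every agent can be reached by a directed path. The graph {\em has a spanning tree}, or is {\em rooted}, if it has a root. It is {\em strongly connected} if all agents are roots.
\end{definition}

\begin{definition}
System (\ref{sys}) reaches {\em exact consensus} at $c$ by time $T^*$ if $x(t)=c\mathbf 1$ for all $t\ge T^*$.
\end{definition}

We always assume that $\mathcal G$ has a spanning tree. In-neighbors of roots are roots, so the roots form an autonomous, strongly connected subsystem. Zero is an algebraically simple eigenvalue of $L$ \cite{RB}. The vector $\xi$ with $\xi^\top L=0$ and $\xi^\top\mathbf 1=1$ is positive on the roots and zero elsewhere. Since $\xi^\top q=0$, at every time some root has $q_i\le0$ and some root has $q_i\ge0$.

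For a root $o$, let $\eta^o$ solve $\eta^o_o=0$ and $(L\eta^o)_i=1$ for $i\ne o$. Define
$$H=\max_{o}\max_i\eta^o_i .$$
This is the largest expected hitting time of a root for the Markov chain with generator $-L$. The following maximum principle is standard.

\begin{lemma}\label{mp}
$H$ is well defined, and $1/d_i\le H$ whenever $d_i>0$. Let $\mathcal S$ be a set of agents that omits some root, and let $\alpha\ge0$. If $(Ly)_i\le\alpha$ on $\mathcal S$ and $y_i\le b$ off $\mathcal S$, then $y_i\le b+\alpha H$ for all $i$. If $\mathcal G$ is strongly connected, then for every $y$,
\begin{align}
\max_i(Ly)_i\ge\frac{\Delta(y)}H,\qquad \max_i(-Ly)_i\ge\frac{\Delta(y)}H.\label{osc}
\end{align}
\end{lemma}
\begin{pf}
Let $o\notin\mathcal S$ be a root, and first let $\alpha=0$. If $\max y>b$, every maximizer lies in $\mathcal S$, so its in-neighbors are maximizers too. Then $o$ is a maximizer, a contradiction. This case shows that $\eta^o$ exists, is unique and is nonnegative. For general $\alpha$, apply it to $y-\alpha\eta^o$.

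An agent with $d_i>0$ differs from some root $o$, and then $d_i\eta^o_i\ge1$. For (\ref{osc}), let $\mathcal S$ omit only a minimizer of $y$, and repeat with $-y$.
\end{pf}

The next lemma is the extrapolation idea of \cite{SH,Yuan}. Call $p$ a {\em prediction} from $z_0,\dots,z_{2n-2}$ if there are reals $\gamma_0,\dots,\gamma_{n-1}$ with sum $1$ such that $\sum_j\gamma_jz_{k+j}=p$ for $k=0,\dots,n-1$.

\begin{lemma}\label{pred}
Let $n\ge m$, $\ell>0$ and $z_k=((I-\ell L)^ky)_i$. Then $\xi^\top y$ is the unique prediction.
\end{lemma}
\begin{pf}
Let $c=\xi^\top y$, and let $\chi(z)=\sum_k\chi_kz^k$ be the characteristic polynomial of $I-\ell L$ on the invariant subspace $\ker\xi^\top$. It has degree $m-1$, and $\chi(1)\neq0$. By the Cayley--Hamilton theorem, $\sum_k\chi_k(z_{k+j}-c)=0$ for all $j$. Hence $\gamma_j=\chi_j/\chi(1)$ gives the prediction $c$. Any prediction $p$ satisfies $\chi(1)(p-c)=\sum_{j,k}\gamma_j\chi_k(z_{k+j}-c)=0$.
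\end{pf}

\section{Pull-based event-triggered principles}\label{s3}
Fix $\theta\in(0,1)$ and put
$$\tau_i=\theta/d_i,\qquad K=4/(1-\theta).$$
An agent with $d_i=0$ never moves and triggers only at $t=0$. Any trigger at $t>0$ that would leave $u_i$ unchanged is skipped. Skipping does not affect the trajectory, so the proofs treat such triggers as performed.

Suppose that agent $i$ wants to be at a point $p_i$ at a time $T$, the {\em horizon}. For $t<T$ define
\begin{align*}
r_i=\frac{p_i-x_i}{T-t},\qquad w_i=u_i-r_i,\qquad g_i=q_i-r_i .
\end{align*}
Thus $r_i$ is the velocity it needs, and a trigger replaces $w_i$ by $g_i$. We allow $T=\infty$, in which case $r_i=0$ and the formulas below are read as limits. Put $s=T-t$. Until agent $i$ next triggers,
\begin{align}
\begin{split}
w_i(t+a)&=\frac{s}{s-a}\,w_i(t),\\
r_i(t+a)&=r_i(t)-\frac{a}{s-a}\,w_i(t).
\end{split}\label{flow}
\end{align}

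Call agent $i$ {\em locked} if $w_i=0$, and {\em free} if $w_i\ne0$ and $|r_i|\le|w_i|$. By (\ref{flow}), both properties persist between triggers. An agent locks by triggering at a zero of $g_i$. It then coasts to $p_i$ and arrives at time $T$, or stays at rest if $T=\infty$. We need freeness because a zero of $g_i$ may never occur otherwise. For instance, an agent that trails its only in-neighbor at equal speed with $q_i=u_i$ cannot change its course by triggering.

Time is divided into rounds $[t,t+\ell)$. We use two special kinds of round, and locked agents do not trigger in either.
\begin{itemize}
\item {\em Locking round of sign $\varsigma\in\{+,-\}$.} An unlocked agent triggers at $t$ if $\varsigma g_i>2K|w_i|$. Whether or not it did so, it triggers at the first zero of $g_i$ in $[t+\tau_i,t+\ell-\tau_i]$, if there is one.
\item {\em Reversing round.} An unlocked agent triggers at $t$ if $g_i<-|r_i|$. There are no other triggers.
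\end{itemize}
A trigger at the start of either round keeps a free agent free. We analyze these rounds under the following condition.

\smallskip\noindent{\bf (A)} All $p_i$ are equal, $\kappa:=\ell/H\ge10K$, each round starts at least $2\ell$ before $T$, and every agent is locked or free.\smallskip

Under (A) we have $q=sLr$, so $Lu=Lw+(g+r)/s$. Let $g,w,r$ denote the values just after the triggers at the start $t$ of a round. As long as nobody locks, $q(t+a)=q(t)-aLu$, and (\ref{flow}) gives
\begin{align}
g_i(t+a)=\Big(1-\frac as\Big)g_i-a\big[(Lw)_i+e_i(a)\big],\label{g}
\end{align}
where $e_i(a)=r_i/s-w_i/(s-a)$. For a free agent $i$ and $0\le a\le\ell$,
\begin{align}
|e_i(a)|\le2|w_i|/\ell .\label{e}
\end{align}
Moreover, all entries of $w$ grow by one common factor, which is at most $2$ over the round.

\begin{lemma}\label{cross}
Assume (A), and let $W=\|w\|$ just before a locking round of sign $\varsigma$. If some agent triggers at its start with $\varsigma g_i\ge KW$, then some agent locks during this round.
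\end{lemma}
\begin{pf}
By symmetry let $\varsigma=+$, and suppose that nobody locks. After the starting triggers, $V:=\max_jw_j\ge KW$ and $w_j\ge-W$ for all $j$. Let $\mathcal S=\{j:w_j>V/2\}$. Since $V/2\ge W$, the agents in $\mathcal S$ have just triggered, so $g_j=w_j$ on $\mathcal S$.

A root with $q_j\le0$ is locked or has $g_j\le|r_j|\le|w_j|$, so it did not trigger. Hence $\mathcal S$ omits a root, and Lemma \ref{mp} gives $j\in\mathcal S$ with $(Lw)_j\ge V/(2H)$. By (\ref{g}) and (\ref{e}),
$$g_j(t+\ell/2)\le(2-\kappa/4)V<0 .$$
On the other hand, $(Lw)_j\le d_j(w_j+W)\le d_jw_j(1+2/K)$ and $\tau_j/\ell\le1/\kappa$. Therefore
$$g_j(t+\tau_j)\ge w_j\Big[1-\theta-\frac2K-\frac3\kappa\Big]>0 .$$
So $g_j$ vanishes in $(t+\tau_j,t+\ell/2)$. Since $\ell/2\le\ell-\tau_j$, agent $j$ locks, a contradiction.
\end{pf}

\begin{lemma}\label{all}
Assume (A), and let some root be locked. Then all agents are locked after $3m$ consecutive locking rounds of alternating signs.
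\end{lemma}
\begin{pf}
Suppose that some agent is unlocked and that nobody locks in three consecutive rounds. Call a round of sign $\varsigma$ {\em aligned} if $\max_i\varsigma w_i=\|w\|$ after its starting triggers. These triggers replace entries of $w$ by numbers of sign $\varsigma$ and larger modulus. Hence, if the first round is not aligned, the second is.

Take the aligned round, say of sign $+$, and let $V=\max_iw_i>0$. Lemma \ref{mp}, applied to the set of unlocked agents, gives an unlocked $i$ with $(Lw)_i\ge V/H$. After the starting triggers, $g_i\le2KV$. By (\ref{g}) and (\ref{e}), at the end of the round
$$g_i\le(2K+2-\kappa)V<-4KV\le-2K\|w\| .$$
So agent $i$ triggers in the next round, and Lemma \ref{cross} gives a lock. This is a contradiction, so every three rounds produce a new locked agent until all are locked.
\end{pf}

{\bf First}, let $\mathcal G$ be strongly connected. To use Lemma \ref{all} we need a common target, free agents and a first lock. The following schedule provides them in this order. Its parameters are an integer $n$, the round length $\ell$ and a pause $P$. Put $T=(6n+5)\ell+P$.

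\smallskip
{\em Step 1} ($2n$ rounds). Every agent triggers at the start of each round. It sets $p_i$ to the prediction from $x_i(0),x_i(\ell),\dots,x_i((2n-2)\ell)$ if there is exactly one, and to $x_i(0)$ otherwise.

{\em Step 2} ($n+1$ rounds). Agent $i$ triggers at the start of a round if $q_i>u_i$.

{\em Step 3} (horizon $T$). A reversing round followed by a locking round of sign $+$ is run twice. Then come $3n$ locking rounds of alternating signs and a pause of length $P$ without triggers. At time $T$ every agent triggers.
\smallskip

Agent $i$ uses only $p_i-x_i$, which does not change when a constant is added to $x_i$. It can compute this difference by integrating $u_i$, so $q_i$ is its only measurement. The parameters are required to satisfy
\begin{align}
n\ge m,\qquad \ell\ge\frac{20nH}{1-\theta},\qquad P\ge32n^2\bar dH\ell .\label{par}
\end{align}
Then $\kappa\ge\max\{10K,20n\}$. Also $P\ge\ell$, because $\bar dH\ge1$.

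Step 1 conserves $\xi^\top x$, and $p_i=\xi^\top x(0)$ for all $i$ by Lemma \ref{pred}. In the next two lemmas we shift the states so that this value is $0$, and we count time from the start of the last round of Step 1. Let $V_0=\|q(0)\|$ and assume $V_0>0$. By (\ref{osc}),
\begin{align}
\|x(0)\|\le\Delta(x(0))\le HV_0 .\label{x0}
\end{align}
Step 3 starts at $t_1=(n+2)\ell$.

\begin{lemma}\label{spread}
Let $\mathcal G$ be strongly connected, $V_0>0$, and let (\ref{par}) hold. Then some agent triggers at time $\ell$ with $q_i>V_0$. At the end of Step 2, $x_i>0$ and $u_i>0$ for all $i$.
\end{lemma}
\begin{pf}
On $[0,\ell)$ we have $u=q(0)$ and $\xi^\top u=0$, so $\Delta(u)\ge V_0$. Since $q(\ell)=u-\ell Lu$, (\ref{osc}) gives
$$\max_iq_i(\ell)\ge M:=(\kappa-1)V_0>V_0 .$$
This proves the first claim.

On $[0,t_1)$ every $u_i$ is nondecreasing and at least $-V_0$. Let $F_k=\{i:u_i(k\ell)\ge M\}$ for $1\le k\le n+1$. These sets are nonempty and nested, so $F_k=F_{k+1}$ for some $k\le n$. At time $(k+1)\ell$, the agents outside $F_k$ have $q_i\le u_i<M$. Those in $F_k$ have $x_i\ge\ell M-n\ell V_0-HV_0$. Lemma \ref{mp}, applied to $-x$, gives for all $i$
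$$x_i((k+1)\ell)\ge\big[(\kappa-1)^2-n\kappa-1\big]HV_0>HV_0 .$$
By (\ref{x0}), every $x_i$ is now positive and larger than $x_i(0)$. Since $u_i$ is nondecreasing, both $u_i$ and $x_i$ stay positive until $t_1$.
\end{pf}

Just before Step 3 we thus have $r_i<0<u_i$, so $w_i=u_i+|r_i|$. All agents are free, and (A) holds in the rounds of Step 3.

\begin{lemma}\label{first}
Under the assumptions of Lemma \ref{spread}, some agent locks in the first four rounds of Step 3.
\end{lemma}
\begin{pf}
Suppose that nobody locks. We first show that nobody triggers either.

Let $V=\|w\|$ after the triggers at $t_1$. By the reversing rule and freeness, $g_i\ge-|w_i|\ge-V$ for all $i$. Suppose that $\Delta(w)\ge V/2$. Then (\ref{osc}), (\ref{g}) and (\ref{e}) give an agent that ends the round with
$$g_i\ge(\kappa/2-3)V>4KV\ge2K\|w\| ,$$
and Lemma \ref{cross} yields a lock. Hence $\Delta(w)<V/2$, so all $w_i$ have one sign and modulus above $V/2$.

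An agent with $q_i\ge0$ has $g_i\ge-|r_i|$, so it kept its positive $w_i$. Thus
\begin{align}
w_i>\|w\|/2\quad\text{for all }i .\label{half}
\end{align}
A reversing trigger makes $w_i$ negative, so none occurred. By (\ref{flow}), (\ref{half}) still holds just before $t_1+\ell$. A trigger there would have $g_i>2Kw_i>K\|w\|$ and would yield a lock by Lemma \ref{cross}. So the first two rounds contain no trigger. All $w_i$ are still positive, and the same argument applies to the next two rounds.

Let $t'\in[\ell,t_1)$ be the last triggering time before $t_1$, and let $j$ be an agent that triggered then. On $[t',t_1+2\ell]$ the vector $u$ is constant. Put $U=\max_iu_i$, so that $U>V_0$. At the times $t_1$ and $t_1+2\ell$ we have $0<x_i\le HV_0+(n+4)\ell U$, and hence
$$|r_i|\le\bar r:=(n+5)\ell U/P .$$
Nobody triggered at these two times, so $q_i=g_i+r_i\ge-2\bar r$ for all $i$. By (\ref{osc}), $\Delta(x)\le2H\bar r$ at both times. Now
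$$x(t')=(1+\lambda)x(t_1)-\lambda x(t_1+2\ell)$$
with $0\le\lambda\le(n+1)/2$. Therefore
$$u_j=q_j(t')\le\bar d\Delta(x(t'))\le2(n+2)\bar dH\bar r .$$
By (\ref{half}) and $\|w\|\ge U$, we also have $u_j>U/2-\bar r$. Using $\bar dH\ge1$ and $n\ge2$, we obtain
$$P<2(2n+5)(n+5)\bar dH\ell\le32n^2\bar dH\ell ,$$
which contradicts (\ref{par}).
\end{pf}

These lemmas give the first result.

\begin{theorem}\label{t1}
Let $\mathcal G$ be strongly connected and let (\ref{par}) hold. Under Steps 1--3, for every $x(0)$, system (\ref{sys}) reaches exact consensus at $\xi^\top x(0)$ by time $T=(6n+5)\ell+P$. Agent $i$ triggers at most $6n+7$ times, and its inter-event times are at least $\theta/d_i$.
\end{theorem}
\begin{pf}
If $V_0=0$, the agents rest at $\xi^\top x(0)$ after Step 1 and never move again. Otherwise Lemmas \ref{spread}, \ref{first} and \ref{all} show that all agents are locked before the pause. Then $x(T)=(\xi^\top x(0))\mathbf 1$, and the triggers at $T$ set $u=0$.

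Each agent triggers only at starts of rounds, at $T$, and at most once inside a round. That interior trigger is at distance at least $\tau_i$ from both ends of the round, and $\ell\ge2\tau_i$. This gives the count and the dwell time.
\end{pf}

{\bf Second}, let $\mathcal G$ have only a spanning tree. The other agents need not be free in Step 3, so we land them after the roots have stopped. Put
$$\Lambda=(12n+7)\ell+P$$
and append two steps.

\smallskip
{\em Step 4} (horizon $\infty$). After the triggers at $T$, one round passes without further triggers. Then come $3n$ locking rounds of alternating signs.

{\em Step 5} (horizon $\Lambda$, targets $p_i$ from Step 1). There are $3n$ locking rounds of alternating signs and one round without triggers. At time $\Lambda$ every agent triggers.
\smallskip

We call Steps 1--5 an {\em attempt}.

\begin{theorem}\label{t2}
Let $\mathcal G$ have a spanning tree and let (\ref{par}) hold. Under one attempt, for every $x(0)$, system (\ref{sys}) reaches exact consensus at $\xi^\top x(0)$ by time $\Lambda$. Agent $i$ triggers at most $12n+10$ times, and its inter-event times are at least $\theta/d_i$. At all times,
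\begin{align}
\|q(t)\|\le\bar d\,(1+2\bar d\Lambda)^{12n+8}\Delta(x(0)).\label{grow}
\end{align}
\end{theorem}
\begin{pf}
Let $c=\xi^\top x(0)$. By Lemma \ref{pred}, $p_i=c$ for all agents. A single root stays at $c$. If there are several roots, the constants $m,\bar d,H$ of their subgraph do not exceed those of $\mathcal G$, so Theorem \ref{t1} applies to it. In both cases the roots rest at $c$ from time $T$, and they are locked in Steps 4 and 5.

In Step 4 we have $r=0$, so (A) holds and Lemma \ref{all} brings every agent to rest. Step 5 therefore starts with $w=-r$, and (A) holds again. By Lemma \ref{all} all agents lock, so $x(\Lambda)=c\mathbf 1$ and the final triggers set $u=0$. The two steps add at most $6n+3$ triggers per agent. The dwell time follows as in Theorem \ref{t1}.

For (\ref{grow}), let $D(t)$ be the length of the smallest interval that contains all states up to time $t$. This interval contains $c$, and $\|q\|$ and $\|u\|$ are at most $\bar dD$. Consider a round, or the pause, starting at $t$. Each agent moves at speed at most $\bar dD(t)$ until it locks, if it does. Afterwards it rests or moves towards $c$ without passing it. So $D$ grows by a factor of at most $1+2\bar d\Lambda$ on each of these $12n+8$ intervals.
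\end{pf}

\begin{remark}
Only upper bounds on $m$, $\bar d$ and $H$ are needed, and no agent knows $\xi$. On a balanced graph the limit is the arithmetic mean of the initial states. Any sufficiently large stopping time can be prescribed through $P$. With $n=m$, the number of events per agent is at most $12m+10$ whatever the weights, and $\Lambda=O(m^3\bar dH^2/(1-\theta))$ is possible. The transient allowed by (\ref{grow}) is, however, very large.
\end{remark}

{\bf Third}, we remove the global parameters and limit the transient. We repeat the attempt with growing parameters, as in the usual doubling trick, and impose a speed limit on it. Between attempts the agents sample regularly.

Let $[a,b]$ be an interval with $(b-a)d_i\ge2/(1-\theta)$. The {\em regular schedule} of agent $i$ divides it into $\lfloor A\rfloor$ equal steps, where $A=(b-a)/\tau_i$, and triggers at the start of each step. Since $A\ge2/(1-\theta)$, the step length $h$ satisfies
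\begin{align}
\theta\le hd_i\le\frac{\theta A}{A-1}\le\frac{1+\theta}2 .\label{step}
\end{align}
In particular $h\le H$. During a step that starts at $t$,
\begin{align}
x_i(t+h')=(1-h'd_i)x_i(t)+h'\sum_ja_{ij}x_j(t)\label{conv}
\end{align}
is a convex combination of the states at time $t$. Convergence of such schemes is known \cite{XW,LLJC}. We prove the uniform version that we need.

\begin{lemma}\label{relax}
There is $\delta\in(0,1)$, depending only on $L$ and $\theta$, with the following property. Let $J(t)$ be the smallest interval containing all states on $[t-H,t]$. If all agents with $d_i>0$ follow regular schedules throughout $[t,t+2mH]$, then $|J(t+2mH)|\le(1-\delta)|J(t)|$.
\end{lemma}
\begin{pf}
By (\ref{conv}), the states stay in $J(t)$. Fix a root $o$ and one of its triggering times in $[t,t+H]$ (any such time if $d_o=0$). By symmetry, assume that $x_o$ is then in the lower half of $J(t)$. Put $y_i=\max J(t)-x_i\ge0$.

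By (\ref{step}) and (\ref{conv}), during a step $y_i$ keeps at least the fraction $(1-\theta)/2$ of its starting value. At most $1+2mH\bar d/\theta$ steps of an agent start in $[t,t+2mH]$. So there is $\nu=\nu(L,\theta)>0$ such that, from any trigger of $i$ in this interval until its end, $y_i$ keeps the fraction $\nu$ of its value. In particular, $y_o\ge\nu|J(t)|/2$ from time $t+H$.

Suppose that $y_j\ge\omega$ from time $t+(2k+1)H$, where $k\le m-2$, and let $a_{ij}>0$. Agent $i$ makes a whole step within the next $2H$ time units, and ends it with $y_i\ge\theta a_{ij}\omega/d_i$. Hence $y_i\ge\nu\theta a_{ij}\omega/d_i$ from time $t+(2k+3)H$. Induction along paths from $o$ gives $y_i\ge\delta|J(t)|$ for all $i$ on $[t+(2m-1)H,t+2mH]$.
\end{pf}

Choose $\varepsilon\in(0,\infty]$. For $k\ge1$ let
$$n_k=2^k,\qquad \ell_k=n_k^2,\qquad P_k=n_k^6,$$
and let $\Lambda_k$ be the length of the attempt with these parameters. Then $n_k^6\le\Lambda_k\le3n_k^6$ and $\Lambda_{k+1}\le64\Lambda_k$. Epoch $k$ is $[T_k,T_{k+1})$, where $T_1=0$ and $T_{k+1}=T_k+2\Lambda_k$. Its speed limit is $b_k=2^{-k}\varepsilon/\Lambda_k$. An agent with $d_i>0$ acts as follows.
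\begin{enumerate}
\item[(a)] Let $k_i$ be the first $k$ with $\ell_kd_i\ge2/(1-\theta)$. If $k_i>1$, the agent follows the regular schedule on $[0,T_{k_i}]$, an interval of length at least $\ell_{k_i}$.
\item[(b)] In each epoch $k\ge k_i$, it starts an attempt at $T_k$ with parameters $n_k,\ell_k,P_k$, counting time from $T_k$.
\item[(c)] It leaves the attempt at the first time $t$ at which the attempt calls for a trigger and $|q_i(t)|>b_k$, or else at $t=T_k+\Lambda_k$. It then follows the regular schedule on $[t,T_{k+1}]$.
\end{enumerate}
This principle uses only $\theta$, $\varepsilon$, the clock, $d_i$ and the past of $q_i$.

\begin{theorem}\label{t3}
Let $\theta\in(0,1)$ and $\varepsilon\in(0,\infty]$, and let the agents follow (a)--(c). For every $\mathcal G$ with a spanning tree and every $x(0)$:
\begin{enumerate}
\item[(i)] The inter-event times of agent $i$ are at least $\theta/d_i$.
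\item[(ii)] All states stay in $[\min_jx_j(0)-\varepsilon,\ \max_jx_j(0)+\varepsilon]$.
\item[(iii)] System (\ref{sys}) reaches exact consensus by a finite time $T^*$, and no agent triggers after $T^*$.
\end{enumerate}
If $\varepsilon<\infty$, then $T^*\le C\log(2+\Delta(x(0))/\varepsilon)$, where $C$ depends only on $L$ and $\theta$. If $\varepsilon=\infty$, then $T^*\le256\,n_*^6$ for all $x(0)$, where
$$n_*=\max\Big\{m,\ \frac{20H}{1-\theta},\ 6\sqrt{\bar dH}\Big\}.$$
\end{theorem}
\begin{pf}
(i) An agent that takes part in epoch $k$ has $\ell_k\ge2\tau_i$. Whether or not the attempt succeeds, the agent triggers in it only at ends of rounds or of the pause, and at most once inside each round, at distance at least $\tau_i$ from both ends. A regular schedule starts at $0$ or at one of these times, ends at the start of an epoch, and has steps of length at least $\tau_i$.

(ii) Let $\varepsilon<\infty$. Let $B(t)$ start at $\max_jx_j(0)$, have slope $b_k$ on $[T_k,T_k+\Lambda_k]$, and be constant elsewhere. Then $B\le B(0)+\varepsilon$. If all states are at most $B$ at a trigger of agent $i$, then $x_i\le B$ until its next trigger. In an attempt this holds because $|u_i|\le b_k$, and in a regular step it follows from (\ref{conv}). Induction over the triggering times, which are locally finite by (i), gives $x_i\le B$. The lower bound is symmetric.

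(iii) Let $n_k\ge n_*$. Then (\ref{par}) holds, and every agent with $d_i>0$ takes part in epoch $k$, because $d_iH\ge1$. The attempt begins with a trigger of all agents, so it depends only on $x(T_k)$. By (\ref{grow}), nobody leaves it early if
\begin{align}
\bar d\,(1+2\bar d\Lambda_k)^{12n_k+8}\Delta(x(T_k))\le b_k .\label{ok}
\end{align}
In that case Theorem \ref{t2} gives $q=u=0$ at $T^*=T_k+\Lambda_k$, and all later triggers are skipped. Summing the geometric bounds on $\Lambda_j$ gives $T^*\le4n_k^6$.

If $\varepsilon=\infty$, then (\ref{ok}) always holds. The first $k$ with $n_k\ge n_*$ has $n_k\le2n_*$, which gives the stated bound.

Let $\varepsilon<\infty$. All agents sample regularly in the second half of epoch $k-1$, whose length is at least $\Lambda_k/64$. By (ii) and Lemma \ref{relax}, there are $C_0,\gamma>0$, depending only on $L$ and $\theta$, such that for $k\ge2$
$$\Delta(x(T_k))\le C_0\big(\Delta(x(0))+2\varepsilon\big)e^{-2\gamma\Lambda_k}.$$
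The logarithm of $C_0\bar d\,2^k\Lambda_k(1+2\bar d\Lambda_k)^{12n_k+8}$ is $O(n_k\log n_k)$. It is therefore at most $\gamma\Lambda_k$ for all $k\ge k_0(L,\theta)$, and we take $k_0\ge2$ with $n_{k_0}\ge n_*$. For such $k$, (\ref{ok}) holds once $\gamma\Lambda_k\ge\log(2+\Delta(x(0))/\varepsilon)$. Since $\Lambda_{k+1}\le64\Lambda_k$, the first such $k$ gives the stated bound.
\end{pf}

\begin{remark}
Failed attempts and regular steps change $\xi^\top x$, so the consensus value in Theorem \ref{t3} need not be $\xi^\top x(0)$. By (ii) for the root subsystem, it lies within $\varepsilon$ of the range of the roots' initial states.
\end{remark}

The dwell time and the asynchrony in these theorems are both forced.

\begin{theorem}\label{t4}
In each of the following cases, no choice of locally finite triggering times gives exact consensus from a state with $\Delta(x(0))>0$.
\begin{enumerate}
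\item[(i)] $\mathcal G$ consists of one link from agent $1$ to agent $2$, and all inter-event times of agent $2$ exceed $1/d_2$.
\item[(ii)] $\mathcal G$ is the directed $3$-cycle with unit weights, and all agents use the same triggering times.
\end{enumerate}
\end{theorem}
\begin{pf}
(i) An inter-event time $h$ multiplies $q_2$ by $1-hd_2\ne0$. Hence $u_2$ never vanishes.

(ii) At time $h$ after a trigger, $q$ has been multiplied by $I-hL$. The eigenvalues of $L$ are $0$ and $(3\pm\sqrt{-3})/2$, so this matrix is invertible for real $h$. Hence $q$ never vanishes.
\end{pf}

Part (i) shows that Theorems \ref{t2} and \ref{t3} fail for $\theta>1$, even with a central scheduler. Part (ii) also excludes every state-independent schedule determined by $d_i$ and the clock.

\section{Distributed self-triggered principles}\label{s4}
Continuous monitoring of $q_i$ can be avoided with the messages used in \cite{YLC}. The agents first send their initial states to their out-neighbors. At each trigger, agent $j$ then sends $t^j_k$, $x_j(t^j_k)$ and $u_j(t^j_k)$. Until its next message,
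\begin{align}
x_j(t)=x_j(t^j_k)+(t-t^j_k)u_j(t^j_k).\label{ramp}
\end{align}
This leads to the following result.

\begin{theorem}\label{t5}
Suppose that messages arrive without delay and that agent $i$ knows its weights $a_{ij}$. Let it proceed as follows.
\begin{enumerate}
\item It extrapolates $q_i$ by (\ref{ramp}) and computes the next time at which its principle calls for an action.
\item If a message arrives earlier, it updates (\ref{ramp}) and returns to 1).
\item Otherwise it acts at the computed time, sends a message if $u_i$ changes, and returns to 1).
\end{enumerate}
Then Theorems \ref{t1}--\ref{t3} hold under their respective assumptions, and only finitely many messages are ever sent.
\end{theorem}
\begin{pf}
Formula (\ref{ramp}) is exact between messages. The vector $q$ is continuous, so simultaneous triggers do not affect one another. By induction over the events, the trajectory is the same as under continuous monitoring. Each action time is either a scheduled time or a zero of $g_i$, and such a zero solves a known equation of degree at most two. No trigger, and hence no message, follows exact consensus.
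\end{pf}

\section{Examples}\label{s5}
The first example shows locking alone, without the full schedule. Let $a_{21}=a_{23}=a_{32}=1$ be the only links, and let $x(0)=[0,-1,-2]^\top$, $p_i=0$ and $T=17/4$. The initial triggers give $u=[0,0,1]^\top$, so $q_2(t)=t$. Agent $2$ locks when $t(T-t)=1$, that is, at $t=1/4$. From then on $q_3(t)=15/16-3t/4$. Agent $3$ locks when $(T-t)q_3(t)=2-t$, at $t=(25-2\sqrt{61})/12\approx0.78$. Both agents reach $0$ at time $T$, trigger once more and stop.

The second example evaluates Theorem \ref{t2} on the seven-agent network of \cite{YLC}, for which $\bar d=12$. Its roots are $5,6,7$, with $a_{56}=2$, $a_{57}=a_{65}=5$, $a_{67}=1$ and $a_{76}=8$. Thus $\xi=[0,0,0,0,5,7,4]^\top/16$. On the roots, the vectors $\eta^5,\eta^6,\eta^7$ equal
$$\big(0,\tfrac9{40},\tfrac7{20}\big),\qquad\big(\tfrac{13}{56},0,\tfrac18\big),\qquad\big(\tfrac14,\tfrac38,0\big).$$
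Every other agent receives total weight at least $2$ from the roots. If such an agent maximizes $\eta^o$, then $1\ge2(\eta^o_i-3/8)$. Hence $H\le7/8$.

For $\theta=1/2$, condition (\ref{par}) holds with $n=7$, $\ell=245$ and $P=4.1\times10^6$. From the initial state used in \cite{YLC}, all agents stop exactly at $2.0435625$ after at most $94$ triggers each. The size of $P$ reflects worst-case estimates that we have not tried to optimize.

\section{Conclusions}\label{s6}
On every fixed digraph with a spanning tree, pull-based feedback can be made to terminate by the choice of triggering times, with any dwell time below $1/d_i$. No global parameter is needed for this. If bounds on $m$, $\bar d$ and $H$ are known, the agents can also stop at the weighted average of their initial states. Exact termination relies on a common clock and exact measurements. We have not settled the borderline dwell time $1/d_i$, nor whether the weighted average can be reached without any global bound.

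\begin{thebibliography}{99}
\bibitem{OM} R. Olfati-Saber and R. M. Murray, ``Consensus problems in networks of agents with switching topology and time-delays,'' {\em IEEE Trans. Autom. Control}, vol. 49, 2004.
\bibitem{RB} W. Ren and R. W. Beard, ``Consensus seeking in multiagent systems under dynamically changing interaction topologies,'' {\em IEEE Trans. Autom. Control}, vol. 50, 2005.
\bibitem{DFJ} D. V. Dimarogonas, E. Frazzoli and K. H. Johansson, ``Distributed event-triggered control for multi-agent systems,'' {\em IEEE Trans. Autom. Control}, vol. 57, pp. 1291--1297, 2012.
\bibitem{NGC} C. Nowzari, E. Garcia and J. Cort\'es, ``Event-triggered communication and control of networked systems for multi-agent consensus,'' {\em Automatica}, vol. 105, pp. 1--27, 2019.
\bibitem{Fan} Y. Fan, G. Feng, Y. Wang and C. Song, ``Distributed event-triggered control of multi-agent systems with combinational measurements,'' {\em Automatica}, vol. 49, 2013.
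\bibitem{Sun} Z. Sun, N. Huang, B. D. O. Anderson and Z. Duan, ``Comments on `Distributed event-triggered control of multi-agent systems with combinational measurements','' {\em Automatica}, vol. 92, pp. 264--265, 2018.
\bibitem{YLC} X. Yi, W. Lu and T. Chen, ``Pull-based distributed event-triggered consensus for multi-agent systems with directed topologies,'' arXiv:1410.4246.
\bibitem{BN} J. Berneburg and C. Nowzari, ``Robust dynamic event-triggered coordination with a designable minimum inter-event time,'' arXiv:1903.04734.
\bibitem{XW} F. Xiao and L. Wang, ``Asynchronous consensus in continuous-time multi-agent systems with switching topology and time-varying delays,'' {\em IEEE Trans. Autom. Control}, vol. 53, 2008.
\bibitem{LLJC} B. Liu, W. Lu, L. Jiao and T. Chen, ``Structure-based self-triggered consensus in networks of multiagents with switching topologies,'' arXiv:1501.07349.
\bibitem{YC} H. Yu and T. Chen, ``On Zeno behavior in event-triggered finite-time consensus of multiagent systems,'' {\em IEEE Trans. Autom. Control}, vol. 66, pp. 4700--4714, 2021.
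\bibitem{Bin} \"O. Bing\"ol, ``From asymptotic to designer-assigned-time control: A review of stability notions, design mechanisms, and controller architectures,'' arXiv:2610.11964.
\bibitem{SH} S. Sundaram and C. N. Hadjicostis, ``Finite-time distributed consensus in graphs with time-invariant topologies,'' in {\em Proc. American Control Conf.}, 2007.
\bibitem{Yuan} Y. Yuan, G.-B. Stan, L. Shi, M. Barahona and J. Gon\c{c}alves, ``Decentralised minimum-time consensus,'' {\em Automatica}, vol. 49, 2013.
\bibitem{HSJ} J. M. Hendrickx, G. Shi and K. H. Johansson, ``Finite-time consensus using stochastic matrices with positive diagonals,'' arXiv:1302.6668.
\bibitem{RHJ} A. I. Rikos, C. N. Hadjicostis and K. H. Johansson, ``Finite time exact quantized average consensus with limited resources and transmission stopping for energy-aware networks,'' arXiv:2110.00359.
\bibitem{HJOV} J. M. Hendrickx, R. M. Jungers, A. Olshevsky and G. Vankeerberghen, ``Graph diameter, eigenvalues, and minimum-time consensus,'' {\em Automatica}, vol. 50, 2014.
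\end{thebibliography}

\end{document}
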